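# ON THE INTERCHANGE OF MINIMIZATION AND CONDITIONAL EXPECTATION FOR CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multistage stochastic programs with a convex Lipschitz integrand, box constraints, and independent additive shocks to the prices of the recourse decisions. If the shocks and their subvectors have $C^\infty$ distribution functions, then the expected cost, its subdifferential and the law of the optimal policy are exact signed averages of the same objects for finite sampled trees with modified shocks. The weights are summable and the tree sizes have moments of all orders. The condition on the shocks is also necessary for such a formula to hold for all integrands. Under it, for any fixed number of stages, an expected $O(\varepsilon^{-2})$ scenarios suffice to find a first-stage decision with expected error $\varepsilon$.

---

This paper is about passing conditional expectation, and with it subdifferentiation, through a minimization. Rockafellar and Wets [14] proved, under summability and continuity conditions, that $E^{\mathcal G}$ and $\partial$ commute for a convex integrand with $\mathcal G$-measurable domain. For a two-stage program, their formula expresses the subgradients of the expected cost by solving one scenario at a time. With more stages, the minimizations have conditional expectations inside them, and replacing these by sample averages produces a bias. We determine, for programs with additive price shocks, when an exact formula in terms of finite samples is nevertheless available.

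Fix $T\ge1$ and cubes $Y_t=[0,1]^{n_t}$, $t=1,\dots,T$, and put $n=\max n_t$. A first decision $x\in\mathbb R^{n_0}$ is followed by recourse decisions $y_t\in Y_t$. The data $\xi=(\xi_1,\dots,\xi_{T+1})$ take values in standard Borel spaces and have an arbitrary joint law, for which we fix regular conditional distributions. We write $\xi^t=(\xi_1,\dots,\xi_t)$, and likewise $y^t$. The integrand $f(\xi,z)$ is measurable in $\xi$, finite and convex in $z=(x,y)$, and satisfies

$$\sup_\xi|f(\xi,0)|<\infty,\qquad |f(\xi,z)-f(\xi,z')|\le L\|z-z'\|_1 .\tag{1}$$

We call the pair $(\xi,f)$ a *problem with constant $L$*. A last recourse taken under full information is understood to have been minimized out in $f$, so that $T=1$ corresponds to three stages.

The unit prices of $y_t$ receive a *shock* $a_t\in\mathbb R^{n_t}$ with law $\mu_t$. The shocks are independent of each other and of $\xi$. A shock contributes the cost

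$$c(a,y)=\sum_j\,(a_j^+-a_jy_j).$$

This is $-a\cdot y$ plus a term that does not affect decisions and makes the minimum over the cube equal to $0$. The expected cost of $x$ is

$$F(x)=\inf E\Big[f(\xi,x,y)+\sum_{t=1}^Tc(a_t,y_t)\Big],\tag{2}$$

where the infimum is over policies in which $y_t$ is a measurable function of $(\xi^t,a_1,\dots,a_t)$.

A *plan* $\theta=(N_1,\dots,N_T;\nu_1,\dots,\nu_T)$ consists of branching numbers $N_t\in\{1,2,\dots,\infty\}$ and probability measures $\nu_t$ on $\mathbb R^{n_t}$. It defines random convex functions $V_t$, given $\xi^t$, by backward recursion from $V_{T+1}=f(\xi,\cdot)$. Given $\xi^t$, a *successor* is obtained by drawing $\xi_{t+1}$ from its conditional law and then generating $V_{t+1}$. Let $G_t$ be the average of $N_t$ independent successors, or the expectation of a successor if $N_t=\infty$. Draw $a$ independently from $\nu_t$, and put

$$V_t(x,y^{t-1})=\min_{y_t\in Y_t}\,[\,G_t(x,y^t)+c(a,y_t)\,].\tag{3}$$

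Let $\hat F_\theta$ be $V_1$ for one draw of $\xi_1$, and let $F_\theta=E\hat F_\theta$. All these functions are convex and inherit the Lipschitz constant $L$.

By dynamic programming, cf. [13], the plan $(\infty,\dots,\infty;\mu)$ gives $F$. If the plan is *finite*, meaning that every $N_t$ is finite, then $\hat F_\theta(x)$ is the value of an ordinary convex program on a sampled tree with $|\theta|=N_1\cdots N_T$ scenarios. The Corollary in [14] gives $\partial Eg=E\partial g$ for any finite convex integrand $g$ that is summable at each point. Hence

$$\partial F_\theta(x)=E\,\partial\hat F_\theta(x).\tag{4}$$

For fixed $x$, we denote by $\Pi$ the law of $(\xi,y)$ under the optimal policy in (2). We denote by $\Pi_\theta$ the law of $(\xi,y)$ along a uniformly chosen scenario of the sampled tree, under the solution of the tree program. The uniqueness needed for these definitions is established in the proof below.

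We want to recover $F$, $\partial F$ and $\Pi$ from finite plans. The standard estimate for conditional sampling calls for roughly $\varepsilon^{-2(T+1)}$ scenarios to reach accuracy $\varepsilon$; see Shapiro [17]. The method of Lan and Zhou [8] has the same exponent, halved under strong convexity. Blanchet and Glynn [3] remove the bias in static problems by randomizing the sample size, under smoothness and curvature conditions. Their idea has been extended to optimal stopping [20], and to nested expectations of finite-dimensional vectors by Syed and Wang [18] and by Şen, Hu and Kuhn [16]. In the last two papers, unbiased estimates with finite variance and finite expected cost rest on smoothness of the functions being nested. In (3) the object under the expectation is a whole convex function, and we assume neither differentiability nor curvature. Shocks like ours are familiar from dynamic discrete choice [15], where each alternative has a shock of its own. Here $n_t$ shocks must serve for a continuum of alternatives.

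A small example shows what they can do. Let $T=n=1$, and write $F_N$ for $F_{(N;\mu)}$. Without shocks, the integrand $f=\xi_2y$ with a fair sign $\xi_2$ has $F-F_N$ of order $N^{-1/2}$. Now let $a$ be uniform on $[-A,A]$ with $A>L$. For convex $G$ with Lipschitz constant $L$, we have $\min_y[G(y)-ay]=G(0)+\int_0^1\min\{0,G'(y)-a\}\,dy$. Therefore

$$E\min_y\,[G(y)+c(a,y)]=\frac{G(0)+G(1)}2-\frac1{4A}\int_0^1G'(y)^2\,dy .$$

This is quadratic in $G$, and so $F=2F_2-F_1$ *exactly*, for every problem with constant $L$. The general phenomenon is as follows.

**THEOREM 1.** *The following properties of $\mu=(\mu_1,\dots,\mu_T)$ are equivalent.*

*(a) For every $t$, the distribution function of each subvector of $a_t$, including $a_t$ itself, is of class $C^\infty$.*

*(b) For every $L$ there exist finite plans $\theta_k$ and real weights $w_k$ with*

$$\sum_k|w_k|\,|\theta_k|^p<\infty\quad\text{for all }p\ge0,\tag{5}$$

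*such that, for every problem with constant $L$ and every $x$,*

$$F(x)=\sum_kw_k\,E\hat F_{\theta_k}(x).\tag{6}$$

*When they hold, the plans and weights can be chosen so that also*

$$\partial F(x)+\sum_kw_k^-\,E\,\partial\hat F_{\theta_k}(x)=\sum_kw_k^+\,E\,\partial\hat F_{\theta_k}(x),\tag{7}$$

$$\Pi=\sum_kw_k\,\Pi_{\theta_k}.\tag{8}$$

Condition (a) holds for nondegenerate Gaussian shocks, for compactly supported $C^\infty$ densities, and for independent coordinates with $C^\infty$ densities. The plans and weights depend only on $\mu$ and $L$. Formula (7) determines $\partial F(x)$, since compact convex sets can be cancelled in sums.

The central step of the proof is a relative of Minkowski's theorem on mixed volumes, and of its versions for polynomial weights [11] and Monge–Ampère measures [1]. A change of variables from a random linear term to the minimizer, followed by expansion of the determinant, is used for static problems by Areces, Duchi and Sommers [2]. Unbiased estimation of polynomial functionals goes back to Halmos [5], and extrapolation in $1/N$ to Quenouille [12]. We keep the extrapolation weights bounded by the argument of Ehlich and Zeller [4]; compare [9]. For functions of the bias of a coin, smoothness is related to sample size in [7].

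*Proof.* Assume (a), and put $A=L+1$ and $Q_t=[-A,A]^{n_t}$. The weights we construct will serve for all problems whose constant $L'$ is less than $A$.

Let $\mathcal K$ be the set of convex functions on $Y_t$ with Lipschitz constant $L'$ for $\|\cdot\|_1$, and let $G\in\mathcal K$. If $a_j\ge A$, every minimizer of $G+c(a,\cdot)$ has $y_j=1$. If $a_j\le-A$, every minimizer has $y_j=0$. In both cases the $j$-th term of $c$ vanishes. Thus projecting a shock onto $Q_t$ changes neither the minimum nor the minimizers.

We call a probability measure on $Q_t$ *polynomial of degree $m$* if, on the relative interior of each face, it has a polynomial density of degree at most $m$ with respect to the Lebesgue measure of that face. The faces include $Q_t$ itself and the vertices.

*Step 1. One stage with polynomial shocks.* Let $\nu$ be polynomial of degree $m$, put $d=m+n+1$, and define

$$J_\nu(G)=\int\min_{y\in Y_t}\,[G(y)+c(a,y)]\,\nu(da),\qquad G\in\mathcal K .$$

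We claim that, for any $g_1,\dots,g_k\in\mathcal K$,

$$\lambda\mapsto J_\nu\Big(\sum_i\lambda_ig_i\Big)\ \text{ is a polynomial of degree at most }d\text{ on the unit simplex.}\tag{9}$$

On a proper face of $Q_t$ some coordinates of $y$ are frozen, which leaves the same question in lower dimension. At a vertex the minimum is linear in $G$. It therefore suffices to treat the integral over $Q_t$ against $p(a)\,da$, where $p$ is a polynomial of degree at most $m$.

This integral is continuous in $G$ for the uniform norm, and pointwise limits of polynomials of degree at most $d$ are again such polynomials. Extend each $g_i$ to a convex function on $\mathbb R^{n_t}$ with the same Lipschitz constant, mollify it, and add a small multiple of $|y|^2$. We may thus assume that the $g_i$ are smooth, with positive definite Hessians and $|\partial_jg_i|<A$ on $Y_t$. The same is then true of $G=\sum\lambda_ig_i$ for $\lambda$ in a convex neighborhood of the simplex. The minimizer $y(a)$ is unique, and the derivative of the integral with respect to $\lambda_i$ is

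$$\int_{Q_t}g_i(y(a))\,p(a)\,da .\tag{10}$$

We split (10) according to the face $S$ of $Y_t$ whose relative interior contains $y(a)$. Let $S$ be given by $y_j=0$ for $j\in I_0$ and $y_j=1$ for $j\in I_1$, with the coordinates in $I$ free. A point $y$ in its relative interior equals $y(a)$ if and only if

$$a_j=\partial_jG(y)\ \ (j\in I),\qquad a_j\le\partial_jG(y)\ \ (j\in I_0),\qquad a_j\ge\partial_jG(y)\ \ (j\in I_1).$$

Define $p_S(b)$ by setting $a_I=b_I$ in $p(a)$ and integrating over $a_j\in[-A,b_j]$ for $j\in I_0$ and over $a_j\in[b_j,A]$ for $j\in I_1$. This is a polynomial of degree at most $m+n_t-|I|$.

The map $y\mapsto\nabla_IG(y)$ is a diffeomorphism from the relative interior of $S$ onto an open subset of $(-A,A)^I$. Hence $S$ contributes to (10) the amount

$$\int_Sg_i(y)\;p_S(\nabla G(y))\;\det\nabla_I^2G(y)\;dy_I ,$$

where for $I=\emptyset$ the determinant is $1$ and the integral is an evaluation. The domain of integration no longer depends on $\lambda$, and the integrand is a polynomial in $\lambda$ of degree at most $m+n_t$. This proves (9).

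Now define

$$B(g_1,\dots,g_d)=\frac1{d!}\sum_{\emptyset\ne I\subset\{1,\dots,d\}}(-1)^{d-|I|}\,|I|^d\,J_\nu\Big(\frac1{|I|}\sum_{i\in I}g_i\Big).$$

On any simplex, the polynomial in (9) can be made homogeneous of degree $d$ by using $\sum\lambda_i=1$, and $B$ is then its polar form. So $B$ is continuous on $\mathcal K^d$, affine in each argument, and satisfies $B(G,\dots,G)=J_\nu(G)$.

*Step 2. Several stages.* Fix $t$. Consider plans in which $N_1=\dots=N_{t-1}=\infty$ and $\nu_1,\dots,\nu_t$ are polynomial of degree $m$, the remaining entries being arbitrary. Put

$$D=D(m)=(m+n+2)^T .$$

We claim that, with all other entries held fixed:

(11) $F_\theta(x)$ is a polynomial of degree at most $D$ in $h=1/N_t\in\{1,\frac12,\dots,0\}$;

(12) if $(\nu_1,\dots,\nu_t)$ moves along a segment between two such tuples, then $F_\theta(x)$ is a polynomial of degree at most $D$ in the parameter of the segment.

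Let $H_\tau$ be the expectation of $V_\tau$ given $\xi^\tau$. Then $F_\theta=EH_1$, and

$$H_t=E[J_{\nu_t}(G_t)\mid\xi^t],\qquad H_\tau=J_{\nu_\tau}\big(E[H_{\tau+1}\mid\xi^\tau]\big)\quad(\tau<t),\tag{13}$$

where $J_{\nu_\tau}$ acts on the variable $y_\tau$. Clearly $H_t$ is affine in $\nu_t$.

To see how $H_t$ depends on $N_t=N$, fix $(\xi^t,x,y^{t-1})$ and let $g_1,g_2,\dots$ be independent successors, regarded as elements of $\mathcal K$. Then

$$H_t=N^{-d}\sum_{i_1,\dots,i_d=1}^NEB(g_{i_1},\dots,g_{i_d})=\sum_\pi b_\pi\,h^{d-|\pi|}\prod_{i=1}^{|\pi|-1}(1-ih).$$

Here $\pi$ runs through the partitions of $\{1,\dots,d\}$, recording which indices coincide, $|\pi|$ is the number of blocks, and $b_\pi$ is the corresponding expectation. At $h=0$ only the partition into singletons remains. The $g_i$ lie in a compact convex subset of $C(Y_t)$, on which continuous affine functions commute with expectation. The remaining term is therefore $B(Eg_1,\dots,Eg_d)=J_{\nu_t}(Eg_1)$, which is the value of $H_t$ for $N_t=\infty$.

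In both (11) and (12), then, $H_t$ has degree at most $d$ in the parameter. Suppose that $H_{\tau+1}$ has, at each value of its arguments, degree at most $e\ge1$ in the parameter $s$. By Lagrange interpolation, its conditional expectation $G(s)\in\mathcal K$ can be written as $\sum_{i=0}^e\ell_i(s)G(s_i)$, where the $\ell_i$ are polynomials of degree $e$ with sum $1$. An affine function on a convex set preserves every affine combination that stays in the set. Expanding $B(G(s),\dots,G(s))$ one argument at a time shows that $J_\nu(G(s))$ has degree at most $de$.

An affine dependence of $\nu_\tau$ on $s$ adds at most one to the degree. So $H_\tau$ has degree at most $(d+1)e$, and (11) and (12) follow by induction.

*Step 3. Extrapolation with bounded weights.* We call the sum of the absolute values of the coefficients of a linear combination its *mass*. Two facts about polynomials $q$ of degree at most $D$ will be used. The first is Markov's inequality [19]: on an interval of length $l$, one has $\max|q'|\le(2D^2/l)\max|q|$. The second is:

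(14) if a linear functional satisfies $|\ell(q)|\le C\max_Z|q|$ for all such $q$, where $Z\subset\mathbb R$ is compact, then $\ell$ is a finite combination of evaluations at points of $Z$, with mass at most $C$.

Indeed, otherwise some $q$ would strictly separate $\ell$ from the compact convex hull of the functionals $\pm C\delta_z$, $z\in Z$.

Let $K=4D^2$ and $M=\max_{[0,1/K]}|q|$. Each point of $[0,1/K]$ is within $K^{-2}$ of a point $1/N$ with $K\le N\le K^2$. Over that distance $q$ changes by at most $2D^2KM\cdot K^{-2}=M/2$. Hence

$$\max_{[0,1/K]}|q|\le2\max_{K\le N\le K^2}|q(1/N)| .\tag{15}$$

By (14) there are numbers $\beta_N$, depending only on $D$, such that $q(0)=\sum_{N=K}^{K^2}\beta_Nq(1/N)$ and $\sum|\beta_N|\le2$.

Suppose that all the $\nu_t$ are polynomial of degree $m$. We apply this formula by means of (11), first to $N_T$, then to $N_{T-1}$, and so on. At each application the earlier branching numbers are still infinite, as (11) requires. The result is

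$$F_{(\infty,\dots,\infty;\nu)}=\sum_{N_1,\dots,N_T}\beta_{N_1}\cdots\beta_{N_T}\,F_{(N_1,\dots,N_T;\nu)} .\tag{16}$$

The mass is at most $2^T$, and every tree has at most $16^T(m+n+2)^{4T^2}$ scenarios.

*Step 4. From polynomial to smooth shocks.* Fix $t$ and a plan with $N_1=\dots=N_{t-1}=\infty$. Let $\Psi(\nu_1,\dots,\nu_t)$ denote $F_\theta(x)$ as a function of the first $t$ laws. By (13), $\Psi$ is continuous for total variation. We shall show that

$$\Psi(\mu_1,\dots,\mu_t)=\sum_i\alpha_i\Psi(\nu^i),\qquad\sum_i|\alpha_i|\,m_i^p<\infty\ \text{ for all }p,\tag{17}$$

where $\nu^i$ is a tuple of polynomial measures of degree $m_i\ge1$. The $\alpha_i$ and $\nu^i$ will depend only on $\mu$, $A$ and $t$.

Consider the projection of $\mu_\tau$ onto $Q_\tau$. On the face where the coordinates in $I_0$ equal $-A$, those in $I_1$ equal $A$, and those in $I$ are free, its density is the mixed derivative in $b_I$ of

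$$P\{a_I\le b_I,\ a_{I_0}\le-A,\ a_{I_1}\ge A\}.$$

By inclusion–exclusion and (a), this is a $C^\infty$ function on $\mathbb R^I$. By Jackson's theorem [19], a $C^\infty$ function can be approximated uniformly on a cube by polynomials of degree $m$, with error $O(m^{-p})$ for every $p$. Add the error bound to each approximating density to make it nonnegative, and normalize. This gives tuples $\rho^k$ of polynomial probability measures of degree $2^k$, whose densities on all faces are within $O(2^{-kp})$ of those of the projected laws. In particular $\Psi(\rho^k)\to\Psi(\mu_1,\dots,\mu_t)$.

Let $u$ be the tuple whose $\tau$-th member is the probability measure with the same constant density on all faces of $Q_\tau$. There are numbers $\eta_k>0$, of order $O(2^{-kp})$ for every $p$, such that $|\rho^{k+1}-\rho^k|\le\eta_ku$. Then

$$u^k=u+(\rho^{k+1}-\rho^k)/\eta_k$$

is a tuple of polynomial probability measures of degree $2^{k+1}$. By (12), the functions

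$$q_0(s)=\Psi\big((1-s)\rho^k+su^k\big),\qquad q_1(s)=\Psi\big((1-s)\rho^{k+1}+su\big)$$

are polynomials on $[0,1]$ of degree at most $D(2^{k+1})$. The two segments meet at $s_k=\eta_k/(1+\eta_k)$. Therefore

$$\Psi(\rho^{k+1})-\Psi(\rho^k)=[q_0(s_k)-q_0(0)]-[q_1(s_k)-q_1(0)] .$$

By Markov's inequality and (14), the right side is a finite combination of values of $q_0$ and $q_1$ on $[0,1]$. Its coefficients and nodes do not depend on $\Psi$, and its mass is at most

$$4\,D(2^{k+1})^2\,\eta_k .\tag{18}$$

Since $D(m)$ grows polynomially in $m$, summing over $k$ gives (17).

Now take $t=T$ and $N_T=\infty$ in (17), and substitute (16) in each term. This yields (5) and (6).

*Step 5. Subdifferentials and policies.* Call a finite plan *regular* if each of its laws is polynomial or equal to the corresponding $\mu_t$. Consider any identity $F=\sum w_kF_{\theta_k}$ with regular plans and finite mass that holds for all problems with constant less than $A$. We show that it implies (7) and (8).

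The difference quotients in $x$ are uniformly bounded, so the directional derivatives satisfy

$$F'(x;h)=\sum_kw_kF_{\theta_k}'(x;h)\qquad\text{for all }h\in\mathbb R^{n_0}.\tag{19}$$

These are the support functions of the subdifferentials. Moving the negative terms to the left and using (4), we obtain (7).

Next, the solution of a regular tree program is almost surely unique. To see this, condition on the data in the tree and on the faces containing the projected shocks. Some coordinates of the solution are then frozen. The others minimize a fixed convex function on a cube, less a linear function whose coefficient vector has a density. The minimizer is unique whenever the conjugate function is differentiable at that vector, hence almost surely. The same argument applies stage by stage to (2), since $a_t$ is independent of $(\xi^t,y^{t-1})$. Thus $\Pi$ and $\Pi_\theta$ are well defined.

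Let $\varphi(\xi,y)=1_C(\xi)\psi(y)$, with $C$ measurable and $\psi$ convex and Lipschitz. For small $\varepsilon>0$ the integrand $f+\varepsilon\varphi$ has constant less than $A$. Mark the objects belonging to it by a superscript $\varepsilon$. Using each optimal policy in the other problem gives

$$\int\varphi\,d\Pi^\varepsilon\le\frac{F^\varepsilon(x)-F(x)}\varepsilon\le\int\varphi\,d\Pi .$$

Along any sequence $\varepsilon\downarrow0$, the functions $G_t^\varepsilon(x,\cdot)$ converge uniformly on the cubes to $G_t(x,\cdot)$. By uniqueness and induction on $t$, the optimal decisions converge almost surely. So the quotient tends to $\int\varphi\,d\Pi$. In the same way, the quotient for a regular plan tends to $\int\varphi\,d\Pi_\theta$.

All the quotients are bounded by the maximum of $|\psi|$ on $Y_1\times\dots\times Y_T$. It follows that the finite signed measure $\Pi-\sum w_k\Pi_{\theta_k}$ annihilates every such $\varphi$. Differences of convex Lipschitz functions are dense in $C(Y_1\times\dots\times Y_T)$, so this measure is zero. This is (8).

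*Step 6. Necessity.* Assume (b). Fix $t$, a nonempty set $I$ of coordinates of $y_t$, and $M>0$. Let $\xi_{t+1}$ consist of independent variables $\zeta_j\in\{-M,M\}$ with means $b_j$, for $j\in I$, and $\zeta_0\in\{0,1\}$ with mean $\varepsilon$. Let the other data be constant, and take

$$f=\sum_{j\in I}\zeta_j\,y_{t,j}+\zeta_0\max_{j\in I}y_{t,j},\qquad L=M+1 .$$

The values $\hat F_\theta(x)$ are bounded uniformly in $\theta$, and each involves at most $|\theta|$ independent copies of $\xi_{t+1}$. The law of each binary variable is affine in its mean. By the product rule, every derivative of order $p$ of $F_\theta(x)$ with respect to $(b,\varepsilon)$ is therefore bounded by $C_p|\theta|^p$. By (5) and (6), $F(x)$ is a $C^\infty$ function of $(b,\varepsilon)\in[-M,M]^I\times[0,1]$.

On the other hand,

$$F(x)=E\min_{y\in Y_t}\Big[b\cdot y_I+\varepsilon\max_{j\in I}y_j+c(a_t,y)\Big].$$

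The right derivative of this minimum at $\varepsilon=0$ is the least value of $\max_{j\in I}y_j$ among the minimizers for $\varepsilon=0$. That value is $0$ if $a_{t,I}\le b$, and $1$ otherwise. Hence $P\{a_{t,I}\le b\}=1-\partial_\varepsilon F(x)|_{\varepsilon=0}$ is of class $C^\infty$ in $b$. Since $M$ is arbitrary, (a) follows. $\square$

The plans in Theorem 1 draw their shocks from modified laws. The proof also gives information about ordinary conditional sampling, which uses $\mu$ itself. For an integer $r\ge1$ put

$$\gamma_j=\frac{(-1)^{r-j}j^r}{j!\,(r-j)!},\qquad j=1,\dots,r,$$

so that $\sum_j\gamma_j=1$ and $\sum_j\gamma_jj^{-i}=0$ for $0<i<r$. Define

$$F_{r,N}=\sum_{j_1,\dots,j_T=1}^r\gamma_{j_1}\cdots\gamma_{j_T}\,F_{(j_1N,\dots,j_TN;\,\mu)},$$

and define $\Pi_{r,N}$ in the same way.

**THEOREM 2.** *Suppose that (a) holds. For every $r$ and $L$ there is a constant $C$, depending only on $r$, $L$ and $\mu$, such that for every problem with constant $L$ and all $x$, $h$ and $N$,*

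$$|F_{r,N}(x)-F(x)|\le\frac C{N^r},\qquad|F_{r,N}'(x;h)-F'(x;h)|\le\frac{C\|h\|_1}{N^r},\qquad\|\Pi_{r,N}-\Pi\|_{TV}\le\frac C{N^r}.$$

*In particular, for $\theta=(N,\dots,N;\mu)$, the Hausdorff distance between $E\,\partial\hat F_\theta(x)$ and $\partial F(x)$ is $O(1/N)$, uniformly in $x$.*

*Proof.* Let $D$ and $K$ be as in Step 3, and consider, on polynomials of degree at most $D$, the functional

$$\ell(q)=\sum_j\gamma_j\,q\big(1/(jN)\big)-q(0).$$

We claim that $\ell$ is a finite combination of evaluations at reciprocals of positive integers, with mass at most $C_r(K^2/N)^r$. If $N<K$, substitute the formula for $q(0)$ from Step 3; the mass is at most $\sum|\gamma_j|+2$. If $N\ge K$, Taylor's formula and $r$ applications of Markov's inequality give

$$|\ell(q)|\le\sum_j|\gamma_j|\,(2D^2K/N)^r\max_{[0,1/K]}|q| ,$$

and the claim follows from (15) and (14).

Let $R_t$ be the sum defining $F_{r,N}$, with the first $t-1$ branching numbers replaced by $\infty$. Then $R_1=F_{r,N}$ and $R_{T+1}=F$. In $R_t-R_{t+1}$, fix $j_{t+1},\dots,j_T$ and apply (17) to the first $t$ laws. By (11), each resulting term has the form $\alpha_i\ell(q)$, with $q$ of degree at most $D(m_i)$. Apply the claim to it. Then remove the remaining infinite branching numbers as in Step 3, which multiplies the mass by at most $2^T$. Using the moment bounds in (17) and summing over $t$, we obtain

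$$F_{r,N}-F=\sum_kw_k'F_{\theta_k'},\qquad\sum_k|w_k'|\le C'N^{-r},$$

with regular plans, for all problems with constant less than $A$.

By Step 5, the same identity holds for the directional derivatives and for the laws. This gives the second and third estimates. For the first, the choice $f\equiv1$ shows that $\sum w_k'=0$, while each $F_\theta(x)$ lies within $L\sum_tn_t$ of $Ef(\xi,x,0)$. The last assertion is the case $r=1$, combined with (4). $\square$

**COROLLARY.** *Suppose that (a) holds, and let $X\subset\mathbb R^{n_0}$ be nonempty, compact and convex. For a problem with constant $L$, one sampled tree program, whose size has moments of all orders, yields at any given $x$ a bounded random vector with mean in $\partial F(x)$. A point $\bar x\in X$ with $EF(\bar x)\le\min_XF+\varepsilon$ can be found from $O(\varepsilon^{-2})$ such programs, hence from an expected $O(\varepsilon^{-2})$ conditionally sampled scenarios. The constants depend only on $\mu$ (thus on $T$ and the $n_t$), $L$, $n_0$ and the diameter of $X$.*

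*Proof.* Put $w=\sum|w_k|$. Choose $k$ with probability $|w_k|/w$, sample the tree for $\theta_k$, and draw an independent standard Gaussian direction $h$. Let $v$ maximize $h\cdot v$ over $\partial\hat F_{\theta_k}(x)$, and put $g=w\,(\operatorname{sgn}w_k)\,v$. Then $|g|\le wL\sqrt{n_0}$.

By Fubini's theorem, for almost every $h$ the function $\hat F_{\theta_k}'(x;\cdot)$ is almost surely differentiable at $h$, with gradient $v$. Differentiating (19) by dominated convergence shows that $E[g\mid h]$ is the gradient of $F'(x;\cdot)$ at $h$, which lies in $\partial F(x)$. Hence $Eg\in\partial F(x)$.

The projected stochastic subgradient method with averaging [10], run for $M$ steps with unbiased subgradients of norm at most $\Gamma$, has expected error at most $\Gamma\operatorname{diam}X/\sqrt M$. Take $\Gamma=wL\sqrt{n_0}$. The moments of the tree size are finite by (5). $\square$

The exponent $2$ cannot be lowered even for static problems [10]. Under (a), therefore, the number of stages enters the sample complexity only through the constant.

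## APPLICATION

Suppose now that $(x,y)$ is required to lie in a nonempty compact convex set $C(\xi)\subset\mathbb R^{n_0}\times Y_1\times\dots\times Y_T$, depending measurably on $\xi$. Let $C_t(\xi)$ be its projection on the coordinates $(x,y^t)$. In addition to (1) and (a), assume:

(20) $C_t(\xi)$ depends only on $\xi^t$, and $C_0(\xi)$ is a fixed set $X$;

(21) the section $\{y_t\mid(z,y_t)\in C_t(\xi)\}$ is Lipschitz in $z\in C_{t-1}(\xi)$ for the Hausdorff distance, with a constant $\kappa$ independent of $\xi$;

(22) the shocks are bounded.

Condition (20) is the domain condition of [14] imposed at every stage, that is, relatively complete recourse. Condition (21) holds for linear constraints with a fixed matrix and a random right-hand side. Indeed, elimination of variables describes each $C_t$ by a fixed matrix, and Hoffman's theorem [6] says that the solution set of such a system, where nonempty, is Lipschitz in the right-hand side.

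Let $x\in X$, and let $y$ be any policy with values in the cubes. Define $y_t'$ successively as the point nearest to $y_t$ in the section of $C_t(\xi)$ over $(x,y_1',\dots,y_{t-1}')$. By (20) this is possible, and $y'$ is a feasible nonanticipative policy. Put $\delta=\operatorname{dist}((x,y),C(\xi))$. Comparison with the nearest point of $C(\xi)$ gives, by (21),

$$|y_t'-y_t|\le\delta+\kappa\Big(\delta+\sum_{\tau<t}|y_\tau'-y_\tau|\Big).$$

Hence $|y'-y|\le\kappa'\delta$, where $\kappa'$ depends only on $\kappa$ and $T$.

By (22), the total cost is Lipschitz in $y$ with some constant $L_1$. For $\Lambda>\kappa'L_1$, the integrand

$$f(\xi,z)+\Lambda\operatorname{dist}(z,C(\xi))\tag{23}$$

therefore has, for $x\in X$, the same optimal values and policies as the constrained problem. The same argument applies to every tree sampled with the laws $\mu$.

Since (23) satisfies (1), Theorem 1 and the Corollary apply to the constrained problem, with (23) as the integrand of the tree programs. The estimates of Theorem 2 hold for the constrained tree programs themselves, at points of $X$ and in feasible directions. This covers multistage linear programs with bounded costs and feasible sets, fixed matrices, relatively complete recourse, and independent price shocks having compactly supported $C^\infty$ densities.

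**REMARK.** Neither convexity nor (20) can be dropped. By the argument of Step 6, a formula of type (5)–(6) with uniformly bounded terms makes $F$ a $C^\infty$ function of the probabilities of binary data. Let $T=n=1$, and let the shock be bounded, with a smooth density $\rho$ such that $\rho(0)>0$. For the nonconvex integrand $\xi_2(1-|2y-1|)$, where $\xi_2=\pm1$ has mean $b$, one finds $F=E\min\{0,b+|a|/2\}$. This vanishes for $b\ge0$ and is asymptotic to $-2\rho(0)b^2$ as $b\uparrow0$, so it is not twice differentiable. For $f=0$ with the constraint $y\le\xi_2\in\{0,1\}$, the value jumps from $0$ to $Ea^+$ as soon as $P\{\xi_2=0\}$ becomes positive.

For shocks with independent $N(0,\sigma^2)$ coordinates, the constants in Theorem 1 are polynomial in the dimension. Divide all costs by $\sigma$, so that $A=1+L/\sigma$. The density on each face is then $e^{-|b|^2/2}$ times a constant at most $1$. Begin the series in Step 4 at the first $m=2^k\ge16nA^2$, and replace $e^{-z}$ by its Taylor polynomial of degree $m/2$. This polynomial is positive, and its error is at most $2^{-m/2}$ for $0\le z\le nA^2/2$. The faces have total measure at most $(2A+2)^n\le2^{m/8}$, so after normalization one may take $\eta_k=8\cdot2^{-m/4}$. From (16) and (18),

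$$\sum_k|w_k|\le C_T,\qquad\sum_k|w_k|\,|\theta_k|\le C_T\,\big[n(1+L/\sigma)^2\big]^{4T^2},$$

where $C_T$ depends only on $T$. These bounds grow rapidly with the horizon, and we make no claim of efficiency for large $T$. The proof also does not cover shocks that influence the law of later data.
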